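# On the order of the matrix variables needed to match the QAP-R₃ bound for the quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite programming relaxation QAP-R₃ of the quadratic assignment problem has a matrix variable of order $n^2$. The matrix splitting and eigenspace relaxations reduce this order to about $n$ by letting the constraints depend on one of the two data matrices. We show that, in the worst case, this approach needs order nearly $n^2$ to match QAP-R₃. For every $\varepsilon\in(0,1)$ there is a $c>0$ and, for all large $n$, an explicit family of instances with nonnegative integer data on which QAP-R₃ is exact. Consider any relaxation whose constraints depend on only one data matrix and which has at most $\exp(n^c)$ linear matrix inequalities, each of order at most $n^{2-\varepsilon}$. On almost all of our instances, its bound is at most $n^{-c}$ times the optimal value, for both orderings of the data. Branch-and-bound with such relaxations needs $\exp(n^c)$ nodes on almost all of them, if it uses polytomic branching, a fixed ordering of the data and no symmetry pruning.

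**Keywords:** quadratic assignment problem, semidefinite programming bounds, extended formulations.

**AMS subject classification:** 90C22, 90C27, 68Q17

## Introduction

This paper concerns the quadratic assignment problem (QAP) of Koopmans and Beckmann [11],

$$\min_{X\in\Pi_n}\operatorname{tr}(AXBX^T),$$

with symmetric $n\times n$ data matrices $A$ and $B$. Here $\Pi_n$ is the set of permutation matrices, and $X_{ia}=1$ means that facility $i$ is assigned to location $a$.

The semidefinite programming (SDP) relaxation QAP-R₃ of Zhao, Karisch, Rendl and Wolkowicz [22] gives very strong bounds, and it underlies recent exact solvers such as [10]. Its drawback is a matrix variable of order $n^2$. Mittelmann and Peng [15] and Peng et al. [17, 18] obtained relaxations with matrix variables of order $O(n)$ from a splitting of $B$. De Klerk, Sotirov and Truetsch [4] did so from the spectral decomposition of $B$. They proved that QAP-R₃ dominates both their *eigenspace relaxation* and the splitting relaxation SDRMS-sum, and proposed using the smaller relaxations at the larger nodes of a branch-and-bound tree.

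These works leave open whether the loss in bound quality is necessary. Once $B$ is fixed, the objective depends only on $XBX^T$, which is a matrix of order $n$. One might therefore hope that a better decomposition of $B$, together with enough valid inequalities, recovers the QAP-R₃ bound.

We show that it does not. Consider relaxations whose constraints depend on one data matrix and that have at most $\exp(n^c)$ linear matrix inequalities (LMIs) of order at most $n^{2-\varepsilon}$, where $c=c(\varepsilon)>0$ and $n$ is large. Our contributions are the following.

- We construct instances with nonnegative data on which QAP-R₃ is exact, while each such relaxation loses a factor $n^c$ on almost all of them. This remains so if one takes the better of the two orderings of $A$ and $B$, as is done in [4].
- We thereby determine the exponent of the order needed to match QAP-R₃ with polynomially many LMIs built from one data matrix. It equals 2.
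- We show that polytomic branch-and-bound with such relaxations needs $\exp(n^c)$ nodes on almost all of these instances, for a fixed ordering and without symmetry pruning.

Lower bounds for SDPs with small blocks were first studied for blocks of fixed order: Fawzi and Parrilo [6] proved that exact formulations of the cut polytope then have exponential size. Averkov [2] found the smallest LMI order that can represent a cone of sums of squares, and Song and Parrilo [21] bounded approximations of the semidefinite cone by smaller ones. Those results concern a prescribed convex set. Here the relaxation may be any set that contains the permutations, and it only has to perform well on the objectives $B\otimes A$ for a single $B$. Lee, Raghavendra and Steurer [14], Kothari and Lin [12], and Pelleriti and Pokutta [16] bound the total size of SDP relaxations. Their superpolynomial bounds concern problems that are hard for all SDPs of polynomial size. We need to separate one SDP of polynomial size from SDPs that are far larger in total.

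Our proof follows the scheme of [3, 14], in which a small hard problem is hidden among many variables, and it uses a decomposition from [12]. There are three further ingredients: a matching problem with a sharp degree threshold (Section 2), a lifting theorem that is nearly tight in the order of each LMI (Section 3), and an encoding that makes use of almost the full order $n^2$ of QAP-R₃ (Section 4). They are combined in Section 5.

## 1 Semidefinite programming relaxations and their order

In this section we recall QAP-R₃, define the relaxations that we compare it with, and state the results.

### 1.1 The QAP-R₃ relaxation

We use the formulation of Povh and Rendl [20], in which $\Upsilon_{ia,jb}$ stands for $X_{ia}X_{jb}$:

$$\left.\begin{array}{ll}\min&\sum_{i,j,a,b}A_{ij}B_{ab}\Upsilon_{ia,jb}\\
\text{s.t.}&\sum_a\Upsilon_{ia,ia}=1\ \ \forall i,\qquad \sum_i\Upsilon_{ia,ia}=1\ \ \forall a,\\
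&\Upsilon_{ia,ib}=0\ \ (a\ne b),\qquad \Upsilon_{ia,ja}=0\ \ (i\neq j),\\
&\sum_{i,j,a,b}\Upsilon_{ia,jb}=n^2,\qquad\Upsilon\succeq0,\qquad\Upsilon\ge0.\end{array}\right\}\quad(\text{QAP-R}_3)$$

**Theorem 1.1** ([20]). *Let $\Upsilon$ be feasible and put $x_{ia}=\Upsilon_{ia,ia}$. Then $\sum_b\Upsilon_{ia,jb}=x_{ia}$ for all $j$, and $\sum_j\Upsilon_{ia,jb}=x_{ia}$ for all $b$.*

### 1.2 Relaxations built from one data matrix

**Definition 1.2.** Let $B$ be given and let $\mathcal X\subseteq\Pi_n$. A *relaxation for $(B,\mathcal X)$* consists of

- a set $\mathcal K$, in any finite number of variables, defined by linear equations and LMIs;
- a point $w_X\in\mathcal K$ for each $X\in\mathcal X$;
- for each $A$, an affine function $c_A$ with $c_A(w_X)=\operatorname{tr}(AXBX^T)$ for all $X\in\mathcal X$.

Its *bound* for $A$ is $\inf_{\mathcal K}c_A$. It is *$(\varepsilon,c)$-small* if it has at most $\exp(n^c)$ LMIs, each of order at most $n^{2-\varepsilon}$. Linear inequalities count as LMIs of order one.

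A *scheme* assigns to each $B$ a relaxation for $(B,\Pi_n)$. We write $\operatorname{lb}(A\mid B)$ for the resulting bound.

The dependence on $B$ is arbitrary, and no symmetry or computability is assumed. For large $n$ the eigenspace relaxation and SDRMS-sum are small schemes, since they have $O(n^2)$ LMIs of order $O(n)$. So are the fixed levels of the reformulation-linearization technique [1], and all combinations of these relaxations. One may even add LMIs that couple up to $n^{1-\varepsilon}-1$ of the vectors $Xq$, with $q$ an eigenvector of $B$, for polynomially many sets of eigenvectors.

Some restriction on the dependence on the data is necessary. Constraints that could depend freely on both $A$ and $B$ could simply state that the objective is at least its optimal value.

### 1.3 Main results

**Theorem 1.3.** *For every $\varepsilon\in(0,1)$ there is a $c>0$ with the following property. For all sufficiently large $n$ there is a finite family of instances $(A,B)$ of order $n$, with nonnegative integer entries bounded by a polynomial in $n$ depending on $\varepsilon$, such that:*

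*(i) for every instance, the optimal value and the QAP-R₃ bound both equal 2;*

*(ii) for every $(\varepsilon,c)$-small scheme, all but a fraction $\exp(-n^c)$ of the instances satisfy*
$$\max\{\operatorname{lb}(A\mid B),\ \operatorname{lb}(B\mid A)\}\le n^{-c}.$$

The exponent 2 is best possible, because QAP-R₃ is itself a scheme with one LMI of order $n^2$ and $O(n^4)$ linear inequalities.

A *polytomic branching tree* has partial assignments as nodes and the empty assignment as its root. The children of an inner node arise by assigning one free facility to each free location in turn, or one free location to each free facility.

**Theorem 1.4.** *Let $\varepsilon$, $c$, $n$ and the instances be as in Theorem 1.3. Suppose that for every $B$ and every partial assignment $\sigma$ we are given an $(\varepsilon,c)$-small relaxation for $B$ and the permutations extending $\sigma$. Put $r=\lceil n^c\rceil$. Then the following holds for all but a fraction $\exp(-n^c)$ of the instances. If all leaves of depth less than $r$ in a polytomic branching tree have bound at least 1, then the tree has at least $\exp(n^c)$ nodes of depth $r$.*

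The tree may depend on both $A$ and $B$, and it only has to certify half the optimal value.

## 2 A labelled matching problem

In this section we describe an infeasible problem that can be refuted with squares of degree $K$. It cannot be refuted with squares of degree $K-1$, even after many variables have been fixed.

Fix an integer $K\ge2$. In Sections 2–4, constants in $O(1)$ depend only on $K$. Let $\ell$ be odd and sufficiently large in terms of $K$, and put

$$t=K-\tfrac32,\qquad H=\tfrac\ell2+t,\qquad d=\lfloor\ell/8\rfloor .$$

Let $\mathbb F$ be the field of order $q$, where $q$ is the least power of two with $q\ge\ell^2$.

A *labelled edge* is a two-element subset of $[\ell]$ together with a label in $[H]$. A *labelled matching* is a set of labelled edges with disjoint ends and distinct labels. We identify $[\ell]\times[H]$ with a subset of $\mathbb F$. For $y\in\mathbb F^\ell$, we say that $y_v$ *names* the labelled edge $(\{u,v\},h)$ if $y_v=(u,h)$ and $u\ne v$.

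A pair of distinct vertices $v,v'$ is *satisfied* if $y_v$ and $y_{v'}$ name labelled edges that are equal or form a labelled matching. Otherwise it is *violated*. Let $\operatorname{viol}(y)$ be the number of violated unordered pairs.

The characters of $\mathbb F^\ell$ are $\chi_\beta(y)=(-1)^{\operatorname{Tr}(\sum_v\beta_vy_v)}$, where $\operatorname{Tr}$ is the trace onto $\mathbb F_2$. Let $|\beta|$ be the number of nonzero entries of $\beta$. The *degree* of $p=\sum_\beta\hat p(\beta)\chi_\beta$ is the largest $|\beta|$ with $\hat p(\beta)\neq0$. We write $1_\omega$ for the indicator function of an assignment $\omega$ of values to some of the variables. Expectations $\mathbb E$ are uniform unless stated otherwise.

### 2.1 A refutation of degree $K$

**Lemma 2.1.** *There are a constant $\gamma_0=\gamma_0(K)>0$ and at most $\ell^K$ functions $p_j$ of degree at most $K$, with $|p_j|\le\ell^K$, such that*

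$$\gamma_0+\sum_jp_j^2=\sum_\omega c_\omega1_\omega,\qquad\sum_\omega|c_\omega|\le\ell^{O(1)}.\tag{1}$$

*Here $\omega$ ranges over assignments to at most $2K$ variables that contain a violated pair.*

*Proof.* Write $f\equiv g$ if $f-g$ has the form of the right-hand side of (1). Call such a combination a *defect* if each $\omega$ in it has just two variables.

Let $x_{vh}$ indicate that $y_v$ names an edge with label $h$, and put $e_h=1-\frac12\sum_vx_{vh}$. Then

$$4(e_h^2-e_h)=\sum_{u\ne v}1[y_v=(u,h)]\Big(\sum_{v'\ne u,v}x_{v'h}-(1-x_{uh})\Big),$$
$$\sum_he_h-t=\tfrac12\sum_v1[y_v\text{ names no edge}].$$

Both are defects. Moreover, the product of a defect with at most $2K-2$ of the functions $e_h$ is $\equiv0$.

Let $e_U=\prod_{h\in U}e_h$ and $E_j=\sum_{|U|=j}e_U$. It follows that $e_U^2\equiv e_U$ for $|U|=K$, and that $tE_j\equiv E_1E_j\equiv(j+1)E_{j+1}+jE_j$ for $j<K$. Hence

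$$\sum_{|U|=K}e_U^2\equiv\frac{t(t-1)\cdots(t-K+1)}{K!}.$$

The last factor in the numerator is $-\frac12$ and the others are positive. So we may take the $e_U$ with $|U|=K$ as the $p_j$. $\square$

### 2.2 A pseudo-density of degree $K-1$

For this subsection we keep $t$ fixed and let the odd number $\ell$ vary, with $H=\ell/2+t$. Let $\mathcal A_\ell$ be the algebra with a basis element $x_M$ of degree $|M|$ for each labelled matching $M$. The product $x_Mx_{M'}$ is $x_{M\cup M'}$ if $M\cup M'$ is a labelled matching, and zero otherwise. Define the linear functional

$$\mathcal L_\ell(x_M)=\prod_{i=0}^{|M|-1}\frac1{(\ell-1-2i)(H-i)} .$$

Let $\Sigma_v$ be the sum of the $x_{\{f\}}$ over the labelled edges $f$ at $v$. The formula gives

$$\mathcal L_\ell(x_M\Sigma_v)=\mathcal L_\ell(x_M)\qquad\text{if }|M|<(\ell-1)/2.\tag{2}$$

If $p$ involves only vertices and labels not used by $M$, it also gives

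$$\mathcal L_\ell(x_Mp)=\mathcal L_\ell(x_M)\,\mathcal L_{\ell-2|M|}(p).\tag{3}$$

We need the following theorem on the knapsack problem.

**Theorem 2.2** (Grigoriev [8]). *Let $2j\le H$, and let $\lambda$ be real with $j-1<\lambda<H-j+1$. On polynomials in $u_1,\dots,u_H$ modulo $u_h^2=u_h$, consider the linear functional $\prod_{h\in U}u_h\mapsto\prod_{i=0}^{|U|-1}\frac{\lambda-i}{H-i}$. It is nonnegative on squares of polynomials of degree at most $j$.*

The next lemma is a labelled variant of Grigoriev's lower bound for the parity principle [9]. The use of symmetry in such proofs was developed by Potechin [19].

**Lemma 2.3.** *If $j\le K-1$, $\ell\ge4j+5$, and $p\in\mathcal A_\ell$ has degree at most $j$, then $\mathcal L_\ell(p^2)\ge0$.*

*Proof.* We use induction on $j$, the case $j=0$ being clear. Let $G$ be the matrix of the form $\mathcal L_\ell(pp')$ in the basis $x_M$, $|M|\le j$. Let $\Delta=\sum_\pi(I-\pi)$, where $\pi$ ranges over the transpositions of vertices. The matrices $G$ and $\Delta\succeq0$ are symmetric and commute. It therefore suffices to consider a common eigenvector $p$, say with $\Delta p=\lambda p$.

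If $\lambda=0$, then $p$ is invariant under all permutations of the vertices. It is then a polynomial of degree at most $j$ in the idempotents $u_h$, where $u_h$ is the sum of the $x_{\{f\}}$ over the edges $f$ with label $h$. Counting labelled matchings gives

$$\mathcal L_\ell\Big(\prod_{h\in U}u_h\Big)=\prod_{i=0}^{|U|-1}\frac{\ell/2-i}{H-i}\qquad(|U|\le 2j).$$

Theorem 2.2 applies because $j<t+1$.

If $\lambda>0$, then $2\lambda\mathcal L_\ell(p^2)=\sum_\pi\mathcal L_\ell((p-\pi p)^2)$. Let $\pi=(v\,v')$ and $p'=p-\pi p$. By (2), $\mathcal L_\ell(p'^2)=\mathcal L_\ell(\Sigma_v\Sigma_{v'}p'^2)$. This is a sum of terms $\mathcal L_\ell(x_Mp'^2)$ in which $M$ has at most two edges and covers $v$ and $v'$.

Every monomial of $p'$ covers $v$ or $v'$, so it either is annihilated by $x_M$ or shares an edge with $M$. Thus $x_Mp'=x_Mp''$, where $p''$ has degree at most $j-1$ and avoids the vertices and labels of $M$. Each term is nonnegative by (3) and induction. $\square$

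**Corollary 2.4.** *For large odd $\ell$ there is a function $\varphi_0:\mathbb F^\ell\to\mathbb R$ such that:*

*(i) $\mathbb E\varphi_0=1$, and $|\hat\varphi_0(\beta)|\le1$ for all $\beta$;*

*(ii) $\mathbb E[\varphi_0gp^2]\ge0$ whenever $g\ge0$ depends on at most $2d$ variables and $p$ has degree at most $K-1$;*

*(iii) the marginal of $\varphi_0$ on any two variables is a probability density under which that pair is always satisfied.*

*Proof.* Let $\omega$ be an assignment to at most $(\ell-1)/2$ variables. Put $x_\omega=x_M$ if all its values name labelled edges and the set $M$ of these edges is a labelled matching. Otherwise put $x_\omega=0$.

By (2), the numbers $\mathcal L_\ell(x_\omega)$ form consistent probability distributions on the sets of at most $(\ell-1)/2$ variables. Let $\hat\varphi_0(\beta)$ be the mean of $\chi_\beta$ under these distributions if $|\beta|\le(\ell-1)/2$, and zero otherwise. Then $\mathbb E[\varphi_01_\omega]=\mathcal L_\ell(x_\omega)$, and (i) and (iii) hold.

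For (ii) we may take $g=1_\omega$ and write $p$ as a combination of indicators of assignments to at most $K-1$ variables. The $x_\omega$ multiply as the $1_\omega$ do. So by (3), $\mathbb E[\varphi_0gp^2]$ is a nonnegative multiple of some $\mathcal L_{\ell'}(p'^2)$, where $\ell'\ge\ell-4d\ge\ell/2$ and $p'$ has degree at most $K-1$. Now apply Lemma 2.3. $\square$

## 3 Linear matrix inequalities of small order

In this section we hide each variable $y_v$ as a random linear form in a random entry of a large array. We show that an LMI of small order is then very unlikely to detect that a noisy version of $\varphi_0$ is not a probability density.

### 3.1 Background on matrix-valued functions

For a matrix-valued function $G$ we write $\|G\|^2=\mathbb E\|G(z)\|_F^2$. On a Boolean cube, let $T_\tau$ be the self-adjoint operator that averages over independent flips of each bit with probability $(1-e^{-\tau})/2\le\tau$. It multiplies characters of degree $j$ by $e^{-\tau j}$.

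The following lemma and its proof come from the decomposition of Kothari and Lin [12, Section 1.2].

**Lemma 3.1.** *Let $F$ be a function on a Boolean cube whose values are symmetric $k\times k$ matrices with $0\preceq F\preceq I$. For each $\tau>0$ and each integer $J\ge1$ there is a matrix-valued polynomial $R$, with $k$ rows and degree at most $J^2/\tau$, such that*

$$\|R\|^2\le2k,\qquad\mathbb E\|T_\tau F-RR^T\|_{\rm op}\le4ke^{-J}.$$

*Proof.* Put $T=T_{\tau/J}$, $F_0=F$, $G_j=T(F_j^{1/2})$ and $F_{j+1}=TF_j-G_j^2$. Since $F_{j+1}$ is the variance of $F_j^{1/2}$ under the noise,

$$0\preceq F_{j+1}\preceq T\big((F_j^{1/2}-2^{-j-1}I)^2\big).$$

By induction, $F_j\preceq4^{-j}I$. We also have $T_\tau F=F_J+\sum_{j<J}T^{J-1-j}(G_j^2)$.

Let $\tilde G_j$ be the part of $G_j$ of degree at most $J^2/\tau$. Then $\|\tilde G_j\|\le\|G_j\|\le2^{-j}\sqrt k$ and $\|G_j-\tilde G_j\|\le e^{-J}2^{-j}\sqrt k$.

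The function $\sum_{j<J}T^{J-1-j}(\tilde G_j^2)$ is a nonnegative combination of squares of translates of the $\tilde G_j$. It thus equals $RR^T$, where $R$ is obtained by placing scaled translates side by side. We get $\|R\|^2\le\frac43k$, and the error is at most $4^{-J}+\frac83ke^{-J}$. $\square$

To meet the boundedness hypothesis we use a weighted form of outlier removal (compare [5]).

**Lemma 3.2.** *Let $F$ be a function on a finite set with positive semidefinite values of order $k$, and let $\Gamma>0$. There is a function $\psi$ with values in $[0,1]$ such that $\Pr[\psi<1]\le k/\Gamma$ and $\psi(z)F(z)\preceq\Gamma\,\mathbb E[\psi F]$ for all $z$.*

*Proof.* For $\xi>0$, put $G=\xi I+\mathbb E[\psi F]$ and maximize $\Gamma\,\mathbb E\ln\psi-\ln\det G$ over $0<\psi\le1$. The maximum is attained, since the second term is bounded. At a maximizer, $\psi(z)\operatorname{tr}(G^{-1}F(z))\le\Gamma$, with equality if $\psi(z)<1$. Hence $\psi F\preceq\Gamma G$, and taking expectations gives $\Gamma\Pr[\psi<1]\le k$. Both conclusions persist at a limit point of the maximizers as $\xi\to0$. $\square$

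### 3.2 A lifting theorem

Let $m$ be a power of $q$, and let $Z$ be the coordinate space over $\mathbb F$ with $m$ elements, with its standard bilinear form. Fix one nonzero vector on each line through the origin of $Z$, and call these vectors *directions*.

An *array* is a family $z=(z_{vs})_{v\in[\ell],\,s\in[m]}$ with entries in $Z$. By choosing an $\mathbb F_2$-basis of $Z$, we view the set of arrays as a Boolean cube. Its characters are $\chi_\alpha(z)=(-1)^{\operatorname{Tr}\sum\langle\alpha_{vs},z_{vs}\rangle}$. If $\chi_\alpha$ has degree at most $D$ on the cube, then $\alpha$ has at most $D$ nonzero entries.

A *pattern* $S$ specifies a position $s_v\in[m]$ and a direction $u_v$ for each $v\in[\ell]$. It defines $y^S(z)\in\mathbb F^\ell$ by

$$y^S_v(z)=\langle u_v,z_{vs_v}\rangle .$$

Let $0<\tau\le1/(2\ell)$ and put $L=\ell q/\tau$. Let $\mathcal N$ be the operator that resamples each $y_v$ uniformly and independently with probability $\tau$. Put $\varphi=\mathcal N\varphi_0$ and $\varphi^S(z)=\varphi(y^S(z))$. Then $|\hat\varphi|\le1$, and so $|\varphi|\le q^\ell$.

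**Theorem 3.3.** *Let $F$ be a function on arrays whose values are symmetric $k\times k$ matrices with $0\preceq F\preceq I$, where*

$$k\le\min\{q^\ell,\ (m/L^{28})^{2K}\}.$$

*Then, with probability at least $1-2^{2-d}$ over a uniformly random pattern $S$,*

$$\mathbb E_z\big[\varphi^S(z)\,(T_\tau F)(z)\big]\succeq-q^{-5\ell}I.\tag{4}$$

The exponent $2K$ arises because each of the $K$ variables in a monomial has both a hidden position and a hidden direction.

We need two lemmas. The first says that the noise makes the positivity in Corollary 2.4 strict, also after conditioning.

**Lemma 3.4.** *Let $\omega$ be an assignment to a set $C$ of at most $d$ variables. Then $\mathbb E[\varphi1_\omega]>0$. For functions $r$ of the other variables, define $\mathcal E(r)=\mathbb E[\varphi1_\omega r]/\mathbb E[\varphi1_\omega]$.*

*(i) If $r$ and $r'$ have degrees at most $w$ and $w'$, then $|\mathcal E(rr')|\le L^{2w+2w'}\|r\|\|r'\|$.*

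*(ii) Let $N\subseteq[\ell]\setminus C$ with $|N|\le2K$. If every character in $r$ has at most $K-1$ nonzero entries outside $N$, then $\mathcal E(r^2)\ge L^{-12K}\|r\|^2$.*

*Proof.* The function $g=\mathcal N1_\omega$ depends only on $y_C$ and satisfies $g\ge(\tau/q)^{|C|}$. Hence $\mathbb E[\varphi1_\omega]=\mathbb E[\varphi_0g]\ge L^{-|C|}$. Put $\mathcal E_0(r)=\mathbb E[\varphi_0gr]/\mathbb E[\varphi_0g]$, so that $\mathcal E(r)=\mathcal E_0(\mathcal Nr)$.

(i) If $|\beta|\le d$, then $|\mathcal E_0(\chi_\beta)|\le1$ by Corollary 2.4(ii), and so $|\mathcal E(\chi_\beta)|\le1$. If $|\beta|>d$, then $|\mathcal E(\chi_\beta)|\le L^{|C|}$, because $|\hat\varphi|\le1$ and the Fourier coefficients of $1_\omega$ have absolute sum 1. In both cases $|\mathcal E(\chi_\beta)|\le L^{|\beta|}$. There are at most $L^w$ characters of degree at most $w$, so (i) follows by expanding $r$ and $r'$.

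(ii) Let $\mathcal P$ be the space of functions that satisfy the hypothesis of (ii). They have degree at most $3K\le d$. By splitting according to the value of $y_N$, we see from Corollary 2.4(ii) that $\mathcal E_0(p^2)\ge0$ for $p\in\mathcal P$. As $\mathcal P$ contains the constants, it follows that $\mathcal E_0(p^2)\ge\mathcal E_0(p)^2$.

For a set $W$ of variables, write $r=\sum_{\gamma\in\mathbb F^W}\chi_\gamma r_{W,\gamma}$, where $r_{W,\gamma}\in\mathcal P$ does not depend on $y_W$. Then

$$\mathcal N(r^2)=\sum_W\Pr[W\text{ is the resampled set}]\sum_\gamma r_{W,\gamma}^2 .$$

Choose $\beta$ to maximize $L^{|\beta|}|\hat r(\beta)|$. We keep only the term with $W=\operatorname{supp}\beta$ and $\gamma=\beta|_W$, whose probability is at least $\tau^{3K}/2$. The constant coefficient of $r_{W,\gamma}$ is $\hat r(\beta)$. In degree $j$ it has at most $(\ell q)^j$ coefficients, each of absolute value at most $L^{-j}|\hat r(\beta)|$. Therefore

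$$|\mathcal E_0(r_{W,\gamma})|\ge\Big(1-\sum_{j\ge1}\tau^j\Big)|\hat r(\beta)|\ge\tfrac23|\hat r(\beta)| .$$

The choice of $\beta$ also gives $\|r\|^2\le L^{9K}\hat r(\beta)^2$. Hence $\mathcal E(r^2)\ge\frac29\tau^{3K}L^{-9K}\|r\|^2\ge L^{-12K}\|r\|^2$. $\square$

The second lemma is a matrix analogue of the decompositions into blockwise dense parts in [7, 13].

A *clause* is a set of patterns defined by conditions on distinct vertices. Each condition prescribes either $s_v$ (weight 1) or both $s_v$ and $u_v$ (weight 2). A clause of total weight $w$ has probability at most $(q/m)^w$. A *box with core $C$* is a set of patterns defined by prescribing $(s_v,u_v)$ for all $v\in C$. Put

$$\theta=L^{-26},\qquad\eta=q^{-10\ell}.$$

**Lemma 3.5.** *Let $k$ be as in Theorem 3.3, and let a vector $\zeta_S\in\mathbb R^k$ of norm at most 1 be given for each pattern. The patterns can be partitioned into pieces $\mathcal T$, each contained in a box $\mathcal B$ with some core $C$, such that:*

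*(i) the sum of $2^{|C|}\Pr[\mathcal B]$ over all pieces is at most 2;*

*(ii) for each piece, with $P(\mathcal U)=\mathbb E[1_{\mathcal U}(S)\zeta_S\zeta_S^T\mid S\in\mathcal B]$, every clause $\mathcal C$ of weight $w\ge2K$ on vertices outside $C$ satisfies*
$$P(\mathcal T\cap\mathcal C)\preceq\theta^w\big(P(\mathcal T)+\eta I\big).$$

*Proof.* Start with the set of all patterns and the empty core, and process a set $\mathcal T$ as follows. As long as some clause $\mathcal C$ violates (ii), remove $\mathcal T\cap\mathcal C$ from $\mathcal T$. Split the removed part according to the values of $(s_v,u_v)$ on the vertices of $\mathcal C$, and add these vertices to the core of each resulting *child*. What remains of $\mathcal T$ is a piece, and the children are processed in the same way. The procedure terminates, since sets shrink and cores grow.

Removing a clause of weight $w$ multiplies $\det(P(\mathcal T)+\eta I)$ by at most $1-\theta^w$. This determinant always lies between $\eta^k$ and $(1+\eta)^k$. So the clauses removed from one set satisfy

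$$\sum\theta^w\le k\ln(1+1/\eta)\le kL .$$

The sum of $2^{|C|}\Pr[\mathcal B]$ over the children, divided by its value for the parent, is therefore at most

$$\sum\Big(\frac{2q}m\Big)^w\le\sum\theta^w\Big(\frac{L^{27}}m\Big)^w\le kL\Big(\frac{L^{27}}m\Big)^{2K}\le\frac12 .$$

Summing over the generations gives (i). $\square$

*Proof of Theorem 3.3.* If (4) fails for $S$, let $\zeta_S$ be a unit vector on which it fails. Otherwise put $\zeta_S=0$. Take the partition of Lemma 3.5. Take $R$ from Lemma 3.1 with $J=\lceil12\ell\ln q\rceil$, so that $\mathbb E\|T_\tau F-RR^T\|_{\rm op}\le\eta$ and the degree $D$ of $R$ satisfies $2D+1\le L^2$. We claim that each piece with $|C|\le d$ satisfies

$$\mathbb E_{S\in\mathcal B}\,\mathbb E_z\big[1_{\mathcal T}(S)\,\varphi^S(z)\,\|\zeta_S^TR(z)\|_2^2\big]\ge-2k\eta q^\ell.\tag{5}$$

*Step 1: fixing the core.* Fix the entries $z_{vs_v}$ for $v\in C$. This fixes $y_C$, to the same value for all $S\in\mathcal B$. Let $\mathcal E$ be the corresponding functional of Lemma 3.4, and let $R'=\sum_\alpha\hat R'(\alpha)\chi_\alpha$ be the restriction of $R$ to the remaining entries. Put

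$$r(S,z)=1_{\mathcal T}(S)\,\zeta_S^TR'(z),\qquad\rho^2=\|r\|^2+\eta\|R'\|^2,$$

where norms now also average over $S\in\mathcal B$.

Given $S$, split each entry $z_{vs_v}$ with $v\notin C$ linearly into $y_v$ and a component in $u_v^\perp$. Let $z'$ consist of these components and all other unfixed entries. Define the symmetric bilinear form

$$[r,\tilde r]=\mathbb E_{S\in\mathcal B}\,\mathbb E_{z'}\,\mathcal E(r\tilde r^T),$$

where $\mathcal E$ acts on $y$. We will show that $[r,r]\ge-\eta\|R'\|^2$.

For a character $\alpha$ and a pattern $S$, call $v\notin C$ *matched* if $\alpha_{vs_v}$ is a nonzero multiple of $u_v$, and *unmatched* if it is not a multiple of $u_v$. The *weight* of $(\alpha,S)$ is the number of unmatched vertices plus twice the number of matched ones. Write $r=\sum_wr_w$ according to weight. The $r_w$ are orthogonal, and $r_w$ has degree at most $w$ in $y$.

*Step 2: large weights.* If $(\alpha,S)$ has weight $w$, then $S$ lies in a clause of weight $w$ that is specified by at most $w$ nonzero entries of $\alpha$, each marked as matched or unmatched. For each $\alpha$ there are at most $(2D+1)^w$ such clauses. For $w\ge2K$, Lemma 3.5(ii) gives

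$$\|r_w\|^2\le(2D+1)^w\theta^w\sum_\alpha\operatorname{tr}\big(\hat R'(\alpha)^T(P(\mathcal T)+\eta I)\hat R'(\alpha)\big)\le L^{-24w}\rho^2 .$$

Hence $h:=\sum_{w\ge2K}L^{2w}\|r_w\|\le2L^{-20K}\rho$.

*Step 3: small weights.* Split $r_{\rm low}=\sum_{w<2K}r_w$ as $\sum_Nr^{N}$, according to the set $N$ of unmatched vertices. If $v$ is unmatched for exactly one of $\alpha$ and $\alpha'$, then $\chi_\alpha\chi_{\alpha'}$ is nontrivial on the component in $u_v^\perp$, so its mean over $z'$ is zero for every $y$. The $r^N$ are therefore orthogonal, both for the norm and for $[\cdot,\cdot]$.

A character of weight less than $2K$ has at most $K-1$ matched vertices and fewer than $2K$ unmatched ones. So for fixed $S$ and $z'$, Lemma 3.4(ii) applies to each entry of $r^N$. We obtain

$$[r_{\rm low},r_{\rm low}]\ge L^{-12K}\|r_{\rm low}\|^2\ge L^{-12K}(\|r\|^2-h^2).$$

*Step 4: conclusion.* By Lemma 3.4(i) and the Cauchy–Schwarz inequality,

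$$[r,r]\ge L^{-12K}(\|r\|^2-h^2)-2L^{4K}\rho h-h^2\ge L^{-12K}(\|r\|^2-\rho^2)\ge-\eta\|R'\|^2 .$$

Multiply by the marginal density of $\varphi$ at $y_C$, which lies in $[0,q^\ell]$, and average over the fixed entries. Since $\|R\|^2\le2k$, this proves (5).

Let $p$ be the probability that $S$ violates (4) and lies in a piece with $|C|\le d$. We sum (5) over these pieces with weights $\Pr[\mathcal B]$, and then replace $RR^T$ by $T_\tau F$. This gives

$$-q^{-5\ell}p\ge-4k\eta q^\ell-\eta q^\ell\ge-5q^{-8\ell}.$$

So $p\le5q^{-3\ell}\le2^{1-d}$. The pieces with $|C|>d$ have total probability at most $2^{1-d}$ by Lemma 3.5(i). $\square$

## 4 Instances on which QAP-R₃ is exact

In this section we encode the hidden matching problem as a QAP of order about $m^{K+3}$. The facilities represent positions and the locations represent values, so that Theorem 3.3 applies to LMIs of order close to $n^2$.

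### 4.1 The construction

We assume that $\ell^{2K+2}\le m$ and $21m^{K+3}\le n$. The construction uses integer weights $\Lambda>1$ and $\Omega>\Lambda^2$.

A *module* consists of *items* and *places*, divided into classes. There is one *ordinary* class with *scope* $V$ for each $V\subseteq[\ell]$ with $|V|\le K+1$. There is also one *test* class $(v,u)$ with scope $\{v\}$ for each vertex $v$ and direction $u$. This makes at most $2m$ classes.

Each class has equally many items and places, at least $4m^{K+2}$ of each. In a class with scope $V$, we *name* $m^{|V|}$ of the items by the tuples in $[m]^V$. For each $\xi\in Z^V$, we give $2m$ of the places the *value* $\xi$. These places are called *on*. The others, of which there are at least $2m^{K+2}$, are called *off*.

Two places are *in conflict* in the following two cases.

- They lie in test classes $(v,u)$ and $(v',u')$ with $v\ne v'$, they have values $\xi$ and $\xi'$, and $y_v=\langle u,\xi\rangle$, $y_{v'}=\langle u',\xi'\rangle$ is a violated pair.
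- They lie in different classes that are not both test classes, and either exactly one of them is on, or both are on and their values differ on the common scope.

Let $Q$ be the 0/1 matrix of conflicts.

A pattern $S$ makes the following items *active*: the item named $(s_v)_{v\in V}$ in each ordinary class, and the item named $s_v$ in each test class $(v,u_v)$. For distinct active items $i,j$, put $P_{ij}=\Lambda$ if both are test items, and $P_{ij}=\Omega$ otherwise. All other entries of $P$ are zero. Let $f$ be the active item with empty scope, and let $O$ be the set of off places in its class.

We take two modules, with patterns $S$ and $S'$, and mark the objects of the second with primes. In the first module, items are facilities and places are locations. In the second, items are locations and places are facilities. The second module is what allows us to treat both orderings of the data.

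Number all classes by $\gamma=1,2,\dots$. For each $\gamma$, add $2m$ *anchor* facilities and $2m$ anchor locations of *type* $\gamma$; these belong to no class. Class $\gamma$ gets size $n_\gamma=4m^{K+2}+\gamma$, except that the last class is enlarged to make the total equal to $n$. The sizes are then strictly increasing.

The nonzero entries of the symmetric matrices $A$ and $B$ are as follows.

| | $A$ (facilities) | $B$ (locations) |
|---|---|---|
| First module | $P$ | $Q$ |
| Second module | $Q'$ | $P'$ |
| Between the modules | $A_{fj}=1$ for $j\in O'$ | $B_{af'}=1$ for $a\in O$ |
| Diagonal | $\Omega$ at anchors | $1$ at non-anchors |
| Anchor $j$ or $b$ of type $\gamma$ | $A_{ji}=\Omega$ for $i$ in class $\gamma$ | $B_{ba}=1$ for all $a\ne b$ not in class $\gamma$ |

Note that $A$ does not depend on $S'$, and $B$ does not depend on $S$.

A permutation is *regular* if it preserves all classes and anchor types. Its objective value is the sum of $P_{ij}Q_{\text{place}(i),\text{place}(j)}$ over the items $i,j$ of the first module, plus the corresponding sum for the second module, plus 2 if both $f$ and $f'$ are at off places.

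### 4.2 The QAP-R₃ bound

**Theorem 4.1.** *One can choose $\Lambda=\ell^{O(1)}$ and $\Omega=n^{O(1)}$ so that, for all $S$ and $S'$, the optimal value and the QAP-R₃ bound both equal 2.*

*Proof.* A regular permutation with all active items at off places has value 2. It remains to bound the objective at a feasible $\Upsilon$ from below.

Let $\delta$ be the sum of the $\Upsilon_{ia,jb}$ with $A_{ij}B_{ab}\ge\Omega$. Let $\nu$ be the sum of those for which $i,j$ are distinct active test items of the first module and $a,b$ are conflicting places of that module. Define $\nu'$ likewise for the second module. Put $\Theta=\sum_{a\in O,\,j\in O'}\Upsilon_{fa,jf'}$. The objective is at least

$$\Omega\delta+\Lambda(\nu+\nu')+2\Theta.\tag{6}$$

We write $\lesssim$ for inequalities that hold up to a factor $n^{O(1)}$ independent of $\Lambda$ and $\Omega$.

*Step 1: the classes are almost preserved.* Let $j$ be an anchor facility of type $\gamma$. If $b$ is not an anchor, the diagonal entries give $x_{jb}\le\delta$. If $b$ is an anchor of type $\gamma'<\gamma$, Theorem 1.1 gives

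$$\delta\ge\sum_{i\text{ in class }\gamma}\ \sum_{a\text{ not in class }\gamma'}\Upsilon_{jb,ia}\ge(n_\gamma-n_{\gamma'})x_{jb}\ge x_{jb}.$$

So the anchor facilities of type at least $\gamma$ have mass $\lesssim\delta$ outside the anchor locations of type at least $\gamma$. As $(x_{ia})$ is doubly stochastic, all other facilities have mass $\lesssim\delta$ on those locations. Thus each anchor facility has mass $\lesssim\delta$ outside its own type.

Now let $i$ be in class $\gamma$ and let $a$ be outside it. In $x_{ia}=\sum_b\Upsilon_{jb,ia}$, the terms with $b$ of type $\gamma$ contribute at most $\delta$, and the others contribute $\lesssim\delta$. Hence $x_{ia}\lesssim\delta$ for every pair $(i,a)$ that occurs in no regular permutation.

*Step 2: approximate moments of degree $2K$.* Consider the first module, and write $\Upsilon_{ia,jb}=\langle g_{ia},g_{jb}\rangle$. For an active item $i$ with scope $V$ and a function $p:\mathbb F^V\to[-1,1]$, put

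$$g_i(p)=\sum_ap\big((\langle u_v,\xi_v(a)\rangle)_{v\in V}\big)\,g_{ia}.$$

Here $a$ ranges over the on places in the class of $i$, and $\xi(a)$ is the value of $a$. Let $\kappa=\|g_f(1)\|^2$, which is the mass of $f$ on the on places of its class.

Let $i,j$ be active items that are not both test items. The numbers $(\Upsilon_{ia,jb})_{a,b}$ form a probability distribution. Except with probability $\lesssim\delta$, both items are in their own classes, and they are either both off or both on with values that agree on the common scope. Norms and inner products of the vectors $g_i(p)$ and $g_j(p')$ are expectations under this distribution. So if $|r|\le1$ and $r$ depends only on the common scope, then

$$\|g_i(r)-g_j(r)\|^2\lesssim\delta,\qquad\big|\langle g_i(pr),g_j(p')\rangle-\langle g_i(p),g_j(rp')\rangle\big|\lesssim\delta.\tag{7}$$

Taking $j=f$, we also get $\|g_i(p)\|^2\lesssim\kappa+\delta$. Write $\approx$ between numbers that differ by $\lesssim\sqrt{\delta(\kappa+\delta)}$.

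Let $g_V(p)$ denote the vector of the ordinary active item with scope $V$, and put $h_\beta=g_{\operatorname{supp}\beta}(\chi_\beta)$. We claim that

$$\langle h_\beta,h_\gamma\rangle\approx\langle h_{\beta'},h_{\gamma'}\rangle\quad\text{if }\beta+\gamma=\beta'+\gamma'\text{ and }|\beta|,|\gamma|,|\beta'|,|\gamma'|\le K.\tag{8}$$

By (7), we may transfer the entry at one vertex from one side to the other: enlarge the receiving scope, move the factor, and shrink the scopes again. This is allowed as long as the scopes have size at most $K+1$. Such transfers first make the supports disjoint. They then connect any two partitions of $\operatorname{supp}(\beta+\gamma)$ into two parts of size at most $K$, by exchanging pairs of vertices while possible and then moving single vertices. Only $O(1)$ transfers are needed, which proves (8).

Define a linear functional $\mathcal M$ on the functions of degree at most $2K$ by $\mathcal M(\chi_{\beta+\gamma})=\langle h_\beta,h_\gamma\rangle$. Here we fix one splitting with $|\beta|,|\gamma|\le K$ for each character, choosing $\mathcal M(1)=\kappa$. Put $h(p)=\sum_\beta\hat p(\beta)h_\beta$. By (8),

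$$\mathcal M(pp')\approx\langle h(p),h(p')\rangle\tag{9}$$

for all $p,p'$ of degree at most $K$ that are bounded by $\ell^{K}$.

*Step 3: applying the refutation.* Let $\omega$ occur in (1), with violated pair $v,v'$. Split it into assignments $\omega_1,\omega_2$ to sets $V_1\ni v$ and $V_2\ni v'$ of size at most $K$. By (7) and (9),

$$\mathcal M(1_\omega)\approx\langle g_{V_1}(1_{\omega_1}),g_{V_2}(1_{\omega_2})\rangle .$$

Since $\Upsilon\ge0$, the right-hand side lies between 0 and

$$\big\langle g_{V_1}(1[y_v=\omega_v]),\ g_{V_2}(1[y_{v'}=\omega_{v'}])\big\rangle .$$

By (7), this last number is $\approx$ the same expression for the active test items of $v$ and $v'$, which is at most $\nu$.

By (9), each $\mathcal M(p_j^2)$ is $\approx$ a nonnegative number. Applying $\mathcal M$ to (1) therefore gives $\gamma_0\kappa\le\ell^{O(1)}\nu+n^{O(1)}\sqrt{\delta(\kappa+\delta)}$. By the arithmetic-geometric mean inequality,

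$$\kappa\le\ell^{O(1)}\nu+n^{O(1)}\delta .$$

The constraints of QAP-R₃ are symmetric in facilities and locations, so the same bound holds for $\kappa'$ and $\nu'$.

*Step 4: conclusion.* By Theorem 1.1, $(\Upsilon_{fa,jf'})_{a,j}$ is a probability distribution with marginals $x_{fa}$ and $x_{jf'}$. Step 1 and a union bound give $\Theta\ge1-\kappa-\kappa'-n^{O(1)}\delta$. Hence (6) is at least

$$2+(\Lambda-\ell^{O(1)})(\nu+\nu')+(\Omega-n^{O(1)})\delta .$$

This is at least 2 if $\Lambda$ and $\Omega$ are sufficiently large fixed powers of $\ell$ and $n$, respectively. $\square$

## 5 The bounds given by small relaxations

In this section we prove Theorems 1.3 and 1.4 by constructing a feasible affine combination of permutations with small objective value.

### 5.1 Choice of parameters

Given $\varepsilon$, fix $K\ge2$ with $2K/(K+3)>2-\varepsilon$. For a small constant $b>0$, let $\ell$ be an odd integer in $[n^b,2n^b]$. Let $m$ be the largest power of $q$ with $21m^{K+3}\le n$. Take $\Lambda$ and $\Omega$ from Theorem 4.1, and put $\tau=1/(\Lambda\ell^4)$.

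Then $L\le\ell^{O(1)}$, with an exponent that depends only on $K$, and $m\ge(n/21)^{1/(K+3)}/q$. We can therefore fix $b=b(\varepsilon)$ such that, for all large $n$,

$$\ell^{2K+2}\le m,\qquad n^{2-\varepsilon}\le\min\{q^\ell,\ (m/L^{28})^{2K}\}.$$

Put $c=b/2$. Our family consists of the instances of Section 4.1, indexed by the pairs $(S,S')$.

### 5.2 A feasible affine combination

Call an array $z$ *good* if, for each $v$, no value occurs more than $\ell^2$ times among $z_{v1},\dots,z_{vm}$. Since $|Z|=m$, a random array fails to be good with probability at most $\ell m/(\ell^2)!\le q^{-2\ell}$.

For good $z$, let $X(z)$ be uniformly random among the regular permutations with the following two properties.

- In the first module, each item with a name $(s_v)_{v\in V}\in[m]^V$ is at a place with value $(z_{vs_v})_{v\in V}$.
- In the second module, all named items are at off places.

Such permutations exist, because at most $\ell^{2K+2}\le m$ items of a class require the same value. The distribution of $X(z)$ does not depend on the patterns, and

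$$\operatorname{tr}\big(AX(z)BX(z)^T\big)=2\Lambda\operatorname{viol}(y^S(z)).\tag{10}$$

This distribution is invariant under permuting the places of a class with a given value, the off places of a class, or the anchor locations of a type. Each of these sets has at least $2m$ elements. Hence every partial assignment $\sigma$ with $|\sigma|\le m$ satisfies

$$\Pr[X(z)\text{ extends }\sigma]\le m^{-|\sigma|}.\tag{11}$$

**Lemma 5.1.** *Fix $S'$. Let at most $2^{d/2}$ functions $F_j$ on $\Pi_n$ be given, not depending on $S$, whose values are symmetric matrices of order at most $n^{2-\varepsilon}$. Suppose that $\bar F_j(z)=\mathbb E\,F_j(X(z))\succeq0$ for all $j$ and all good $z$. Then, with probability at least $1-2^{2-d/2}$ over $S$, there is a function $\mu:\Pi_n\to\mathbb R$ with*

$$\sum_X\mu(X)=1,\qquad\sum_X\mu(X)F_j(X)\succeq0\ \ \forall j,\qquad\sum_X\mu(X)\operatorname{tr}(AXBX^T)\le\frac1\ell .$$

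*Proof.* Put $\bar F_j(z)=0$ if $z$ is not good. The direct sum of the $\bar F_j$ has order at most $q^{2\ell}$. Apply Lemma 3.2 to it with $\Gamma=q^{4\ell}$, and then set $\psi=0$ on the arrays that are not good. We get $\Pr[\psi<1]\le2q^{-2\ell}$ and $\psi\bar F_j\preceq\Gamma G_j$, where $G_j=\mathbb E[\psi\bar F_j]$.

Apply Theorem 3.3 to $\Gamma^{-1}G_j^{-1/2}\psi\bar F_jG_j^{-1/2}$, working on the range of $G_j$. By a union bound and the self-adjointness of $T_\tau$, with the stated probability we have

$$\mathbb E\big[(T_\tau\varphi^S)\,\psi\bar F_j\big]\succeq-q^{-\ell}G_j\qquad\text{for all }j.$$

So $\Phi=\psi\cdot(T_\tau\varphi^S+q^{-\ell})$ satisfies $\mathbb E[\Phi\bar F_j]\succeq0$ for all $j$. Since $|\varphi^S|\le q^\ell$, we have $\mathbb E|\Phi-T_\tau\varphi^S|\le3q^{-\ell}$, and in particular $\mathbb E\Phi\ge\frac12$. Define

$$\mu(X)=\frac{\mathbb E_z\big[\Phi(z)\Pr[X(z)=X]\big]}{\mathbb E\Phi}.$$

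This function has the first two properties.

For the third, consider the marginal of $T_\tau\varphi^S$ on a pair $(y^S_v,y^S_{v'})$. It is obtained from the probability distribution in Corollary 2.4(iii) by applying the noise of $\mathcal N$ and of $T_\tau$. These change a given variable with probability at most $\tau(1+\log_2m)$. By (10), the objective value of $\mu$ is therefore at most

$$4\Lambda\ell^2\big(\tau(1+\log_2m)+3q^{-\ell}\big),$$

which is at most $1/\ell$ for large $n$. $\square$

### 5.3 Proofs of the main results

*Proof of Theorem 1.3.* Part (i) is Theorem 4.1.

For (ii), fix $S'$. This fixes $B$ and its relaxation. Let $F_j(X)$ be the matrix of the $j$th LMI at $w_X$. There are at most $\exp(n^c)\le2^{d/2}$ such functions, so Lemma 5.1 applies. The affine combination $\sum_X\mu(X)w_X$ satisfies all equations and all LMIs, and its objective value is at most $1/\ell\le n^{-c}$. Thus $\operatorname{lb}(A\mid B)\le n^{-c}$, except with probability $2^{2-d/2}$.

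The argument used only regular permutations, whose objective value is symmetric in the two modules. Interchanging the modules and transposing $X$ gives the same statement for $\operatorname{lb}(B\mid A)$. Finally, $2^{3-d/2}\le\exp(-n^c)$ for large $n$. $\square$

*Proof of Theorem 1.4.* Fix $S'$, and let $1_\sigma(X)$ indicate that $X$ extends $\sigma$. We apply Lemma 5.1 to the following functions:

- for $|\sigma|<r$, the matrices of the LMIs of the relaxation at $\sigma$, evaluated at its points $w_X$ and set to zero where $1_\sigma(X)=0$;
- for $|\sigma|\le r+2$, the function $1_\sigma$;
- for $|\sigma|=r$, the function $m^{-r}-1_\sigma$.

The functions of the last kind satisfy the hypothesis by (11). In total there are $\exp(O(n^c\log n))\le2^{d/2}$ functions. So a suitable $\mu$ exists for all but a fraction $\exp(-n^c)$ of the patterns $S$.

Put $\mu(\sigma)=\sum_X\mu(X)1_\sigma(X)$ and $\operatorname{val}(\sigma)=\sum_X\mu(X)1_\sigma(X)\operatorname{tr}(AXBX^T)$. For $|\sigma|\le r$ we have $\mu(\sigma)\ge0$. We also have $\operatorname{val}(\sigma)\ge0$, because it is a nonnegative combination of numbers $\mu(\sigma')$ with $|\sigma'|\le r+2$.

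Let $\sigma$ be a leaf of depth less than $r$. If $\mu(\sigma)>0$, then the weights $\mu1_\sigma/\mu(\sigma)$ give a feasible point of the relaxation at $\sigma$, whose bound is at least 1. Hence $\operatorname{val}(\sigma)\ge\mu(\sigma)$, and this also holds if $\mu(\sigma)=0$.

These leaves, together with the nodes of depth $r$, partition $\Pi_n$. The values $\operatorname{val}(\sigma)$ of the parts sum to at most $1/\ell$, so the leaves of depth less than $r$ have total mass at most $1/\ell$. The nodes of depth $r$ thus have total mass at least $\frac12$, and each has mass at most $m^{-r}$. There are therefore at least $m^r/2\ge\exp(n^c)$ of them. $\square$

## 6 Concluding remarks

The computations in [4] show a trade-off between the order of the matrix variables and the quality of the bound. Theorem 1.3 shows that, in the worst case, no decomposition of one data matrix removes this trade-off. With polynomially many LMIs, the order has to reach $n^{2-o(1)}$ before such a scheme can guarantee even a constant fraction of the QAP-R₃ bound.

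The results are asymptotic, the constant $c$ is small, and the instances are constructed for the purpose, so they make no prediction for instances of QAPLIB size. They do not cover constraints that depend on both data matrices at once. Theorem 1.4 does not cover symmetry pruning, or a change in the ordering of the data from node to node.

It remains open whether a similar separation holds for random data, or when $B$ is the distance matrix of a grid.
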